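# The Limits of Bias Adjustment in Duration Diff-in-Diff with Many Small Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deaner and Ku (2024) identify treatment effects on durations by assuming that group-specific hazard rates are either parallel or proportional. They leave open whether bias adjustment can repair their estimators when all groups are small. We study this question for $K$ treated groups of $m$ independent individuals, with unrestricted group effects, non-degenerate control groups, $p$ pre-treatment intervals and a fixed horizon $T$. With panel data and parallel hazards, root-$n$ estimation is possible exactly when $mp\ge T$. Proportional hazards behave differently. For $p\ge2$, almost every baseline hazard, and groups of size $(\ln K)^b$ with $b>1$, the minimax error is $\exp\{-(\kappa+o(1))(\ln K)^{1-1/p}\}$, which is slower than every power of the sample size. We obtain $\kappa$ in closed form and attain it without knowledge of the baseline. With repeated cross-sections and unrestricted initial survival shares, root-$n$ estimation requires groups of order at least $\sqrt n/\ln n$ under either specification.

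---

Policies that affect durations often reach many small groups. A job-search program may be introduced office by office, or a retirement rule firm by firm. Because exit from a spell is absorbing, parallel trends in mean outcomes is hard to defend in these settings. Deaner and Ku (2024) restrict untreated hazard rates instead. Under their *common dynamics* condition the hazards of any two groups differ by a constant, and under their *proportional hazards* condition they have a constant ratio.

Their estimators take logarithms of group-level survival shares, which introduces bias when groups are small. In their treatment of staggered adoption (Section A.3), they caution against using these estimators if every group is small, and they raise the possibility of bias adjustment as an open question. We ask how much any adjustment can achieve.

To see what is at stake, suppose that the horizon is twice the pre-treatment window. Under common dynamics, consider the probability that *two* members of a group survive the window. It depends on the group effect in the same way as the probability that *one* untreated member survives to the horizon. Pairs therefore suffice to remove the bias. Under proportional hazards the same device requires the cumulative baseline hazard at the horizon to be an exact sum of pre-treatment values, and this almost never happens. One must approximate using many such sums, and the approximation amplifies sampling noise.

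Our main result, Theorems 2 and 5, resolves this trade-off. Let $\gamma_t$ be the cumulative baseline hazard, with $\gamma_1=1$. Suppose that there are two pre-treatment intervals, that group effects are unrestricted, and that $m=\lceil(\ln K)^b\rceil$ with $b>1$. For almost every baseline, the minimax error in the average effect on the treated is

$$\exp\Big\{-(1+o(1))\,\gamma_T\sqrt{2\ln K/\gamma_2}\Big\}.$$

With $p\ge 2$ intervals the power of $\ln K$ is $1-1/p$, and we again find the exact constant. The rate depends on the arithmetic of the baseline. If $\gamma_T$ is a sum of pre-treatment values, the error is $O(K^{-1/2})$. If it is not, and the pre-treatment values are rational, the error falls only logarithmically.

We also study how large groups must be for root-$n$ estimation, uniformly over group effects, where $n=Km$.

| Data and specification | Group size for root-$n$ estimation |
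|---|---|
| Panel, common dynamics | $m\ge\lceil T/p\rceil$ is necessary and sufficient |
| Panel, proportional hazards, almost every baseline | the threshold is $m=n^{1/(2\gamma_T)+o(1)}$ |
| Repeated cross-sections with unrestricted initial shares, either specification | $m\gtrsim\sqrt n/\ln n$ is necessary |

### Related Literature

Deaner and Ku (2024) is closely connected to the nonlinear diff-in-diff of Wooldridge (2023). The bias that they identify is an incidental parameter problem (Neyman and Scott, 1948), with group size in the role of panel length. Hahn and Newey (2004) remove the leading term of such biases. Bonhomme (2012) constructs exact moment conditions, and our common dynamics estimator is in that spirit. Chernozhukov et al. (2013) and Davezies, D'Haultfœuille and Laage (2021) bound average effects that are not identified. The closest work on bias correction is Dhaene and Weidner (2023) and Beyhum et al. (2026). The latter obtain exponentially small bias under regularity conditions. Our concern is the best possible total error when the fixed effects are unrestricted.

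Moment-matching priors and unbiased estimation of approximating polynomials come from Lepski, Nemirovski and Spokoiny (1999), Jiao et al. (2015) and Wu and Yang (2016). Theorems 1, 3 and 6 adapt these ideas. Acharya et al. (2017) find a related contrast between integer and non-integer orders of Rényi entropy. Choosing linear weights to balance worst-case bias against noise follows Donoho (1994); see also Polyanskiy and Wu (2019).

Brown and Grabovsky (2024) show that a Laplace transform known approximately on an interval can be extrapolated to the right with a power-law error. In our problem the transform is observed on a discrete additive semigroup, and no power law holds. We use the Blaschke product method from Müntz approximation (Borwein and Erdélyi, 1995). Our interpolation nodes follow a constrained equilibrium measure in the sense of Rakhmanov (1996), constructed by superposition as in Buyarov and Rakhmanov (1999). Rates between logarithmic and polynomial also occur in deconvolution (Butucea and Tsybakov, 2008). To our knowledge, the rate and constant in Theorems 2 and 5 are new.

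## 1 Motivation and Background

There are $2K$ groups of $m$ individuals, observed at times $t=0,1,\dots,T$. Individual $i$ belongs to group $G_i$, and $Y_{i,t}$ indicates that the spell has ended by $t$. The untreated potential outcome is $Y^{(0)}_{i,t}$. Groups $1,\dots,K$ are treated at possibly different dates after time $p$, where $1\le p<T$. The remaining groups are untreated through $T$. Our $p$ is $t^*-1$ in the notation of Deaner and Ku.

Write $S_{k,t}:=1-E[Y^{(0)}_{i,t}\mid G_i=k]$, and let $\bar Y$ be the mean of $Y_{i,T}$ over the $n=Km$ treated individuals. The object of interest is

$$\tau:=\frac1K\sum_{k\le K}E[Y_{i,T}-Y^{(0)}_{i,T}\mid G_i=k]=E\bar Y-1+\theta,\qquad \theta:=\frac1K\sum_{k\le K}S_{k,T}.$$

**Assumption 1 (Absorbing State, No Anticipation).** $Y_{i,t}$ and $Y_{i,t}^{(0)}$ are binary and non-decreasing in $t$. They coincide if $t\le p$ or $G_i>K$.

**Assumption 2 (Panel Sampling).** Individuals' histories are independent, and identically distributed within groups. Each is observed at all times, and $Y_{i,0}=0$.

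**Assumption 3 (Non-Degenerate Controls).** For a known $\eta\in(0,1/2)$, at least $\eta K$ control groups satisfy $\eta\le S_{k,T}\le S_{k,1}\le1-\eta$.

### 1.1 The Two Specifications

Integrating the hazard restrictions of Deaner and Ku gives, for common dynamics and proportional hazards respectively,

$$S_{k,t}=\exp(-c_kt-\gamma_t),\qquad c_k\ge0,\quad 0=\gamma_0\le\gamma_1\le\dots\le\gamma_T,\tag{CD}$$

$$S_{k,t}=\exp(-c_k\gamma_t),\qquad c_k>0,\quad 0=\gamma_0<\gamma_1=1<\dots<\gamma_T.\tag{PH}$$

Fix a specification and a baseline $\gamma$, and take $\eta$ small enough that Assumption 3 can hold. The *worst-case risk* of an estimator $\hat\tau$ is the supremum of $E|\hat\tau-\tau|$ over all group effects and post-treatment outcomes consistent with the assumptions. The *minimax risk* $\mathcal R$ is its infimum over estimators.

Our lower bounds thus apply even when $\gamma$ is known. None of our estimators uses knowledge of $\gamma$. Limits are taken as $K\to\infty$, and $m$ may depend on $K$. Unless stated otherwise, $p,T,\eta,\gamma$ are fixed and constants $C$ may depend on them.

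### 1.2 What a Small Group Reveals

For a vector $\nu=(\nu_1,\dots,\nu_p)$ of non-negative integers, write $|\nu|=\sum_s\nu_s$ and $\nu\cdot\gamma=\sum_{s\le p}\nu_s\gamma_s$. Suppose $1\le|\nu|\le m$. Consider all ordered lists of $|\nu|$ distinct members of group $k$. Let $U_{k,\nu}$ be the share of lists in which the first $\nu_1$ members survive to time 1, the next $\nu_2$ survive to time 2, and so on. Then

$$E U_{k,\nu}=\prod_{s\le p}S_{k,s}^{\nu_s},\qquad \operatorname{Var}U_{k,\nu}\le|\nu|/m.\tag{1.1}$$

The variance bound holds because $U_{k,\nu}$ is an average, over permutations, of means of $\lfloor m/|\nu|\rfloor$ independent indicators (Hoeffding, 1963). We write $\bar U_\nu$ for the average over treated groups.

Under (PH), the mean in (1.1) is $e^{-c_k\nu\cdot\gamma}$. The data therefore reveal the Laplace transform of the distribution of group effects at points of

$$\mathcal E:=\{\nu\cdot\gamma:\nu\ne0\},$$

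which we list with multiplicity. The target $\theta$ is the value of that transform at $\gamma_T$.

## 2 Limits to Identification and Estimation

### 2.1 Common Dynamics

**Theorem 1.** *Suppose Assumptions 1–3 and (CD) hold. If $mp<T$, then $\liminf_{K\to\infty}\mathcal R>0$. This remains true if the treated effects $c_k$ are confined to any given interval of positive length.*

The quantity $mp$ is the largest total pre-treatment exposure that a group can supply. Theorem 4 shows that root-$n$ estimation is possible once it reaches $T$.

### 2.2 Proportional Hazards

For $p\ge2$, define $\ell:=(\ln K)^{1-1/p}$ and

$$a:=\frac1{p!\,\gamma_1\cdots\gamma_p},\qquad W:=\int_0^1\frac{s^{p-1}\,ds}{\sqrt{1-s^2}},\qquad \kappa_0:=\frac{p}{\pi(p-1)}\Big(\frac{\pi^2a}{W}\Big)^{1/p}.$$

Let $\kappa:=\gamma_T\kappa_0$. When $p=2$, this is $\gamma_T\sqrt{2/\gamma_2}$.

**Theorem 2.** *Suppose Assumptions 1–3 and (PH) hold, and $\gamma_T\notin\mathcal E$.*

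*(i) If $p\ge2$, then uniformly in $m\ge1$,*

$$\mathcal R\ge m^{-\gamma_T}\exp\{-(\kappa+o(1))\ell\}.$$

*(ii) If $\gamma_1,\dots,\gamma_p$ are rational, as is automatic when $p=1$, then $\mathcal R\ge m^{-\gamma_T}(\ln K)^{-C}$ for all large $K$ and all $m$.*

In particular, no estimator converges at a polynomial rate when $m=K^{o(1)}$. The proof uses groups in which few individuals survive the first period. One might hope to restore a polynomial rate by making such groups rare, but a moment bound of any order is insufficient.

**Proposition 1.** *In the setting of Theorem 2(i), let $m=K^{o(1)}$ and fix $\beta>0$. Under the additional restriction $K^{-1}\sum_{k\le K}S_{k,1}^{-\beta}\le100$, the minimax risk is still at least $K^{-o(1)}$.*

**Remark 1: Adoption Dates.** Deaner and Ku define groups by adoption date. Our lower bounds hold the observation times fixed, so that many groups adopt between the same two observations. They describe staggered adoption followed in a survey with few waves. They do not cover designs in which the observation grid becomes finer as $K$ grows.

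### 2.3 Repeated Cross-Sections

With large groups, the identification results of Deaner and Ku apply equally to repeated cross-sections, and they leave each group's initial survival share unrestricted. With small groups that share becomes a second incidental parameter.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. In place of Assumption 2, suppose that a new independent sample of $m$ individuals is drawn from each group at each time. Let $S_{k,t}$ equal the expression in (CD) or (PH) multiplied by an unknown $\xi_k\in(0,1]$. Then for all large $K$ and all $m$,*

$$\mathcal R\ge\frac{1}{C\max\{m,\ln K\}\ln K}.$$

*This remains true if all treated effects $c_k$ lie in $[1,2]$.*

An estimator with bias of order $1/m$ needs $m\gtrsim\sqrt n$ to converge at the root-$n$ rate. By Theorem 3, no adjustment can relax this requirement by more than a logarithmic factor.

## 3 Estimation

### 3.1 Estimation Under Common Dynamics

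Let $r=\lceil T/p\rceil$, and choose $\nu$ with $|\nu|=r$ and $\sum_s s\nu_s=T$. Let $\bar U^c_\nu$ be the average of $U_{k,\nu}$ over control groups, and let $\bar S^c$ be the share of control individuals who survive to $T$. Define

$$\hat\tau_{CD}:=\bar Y-1+\min\{1,\ \bar U_\nu\bar S^c/\bar U^c_\nu\},$$

where the minimum is 1 if the denominator vanishes.

**Theorem 4.** *Suppose Assumptions 1–3 and (CD) hold, and $mp\ge T$. Then for every $K$,*

$$E|\hat\tau_{CD}-\tau|\le7\eta^{-r-1}\sqrt{r/n}.$$

This bound depends on $p$ and $T$ only through $r$. It therefore also covers long panels in which every group has its own adoption date.

### 3.2 Estimation Under Proportional Hazards

We first estimate the baseline from the control groups, which are themselves small. If $F$ of $m$ individuals exit in the first period, we estimate the $\lambda$-th power of their survival probability by

$$g_m(F,\lambda):=\prod_{j=0}^{F-1}\Big(1-\frac\lambda{m-j}\Big).$$

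Split each control group into parts of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. Let $\mathcal C$ contain the control groups in which a share of at least $\eta/2$ of the first part survives to time 1. From the second part, compute the number $F_k$ of first-period exits and the survival shares $\hat S_{k,t}$.

Assumption 3 implies $\gamma_T\le\bar\gamma:=\ln\eta/\ln(1-\eta)$. For $1\le t\le T$, let $\hat\gamma_t$ be the smallest minimizer over $\lambda\in[1,\bar\gamma]$ of $|\hat\Psi_t(\lambda)|$, where

$$\hat\Psi_t(\lambda):=\frac1K\sum_{k\in\mathcal C}\big(g_{m_2}(F_k,\lambda)-\hat S_{k,t}\big).$$

Next, for weights $w=(w_\nu)_{1\le|\nu|\le m}$, define the convex criterion

$$Q_\gamma(w):=\sup_{c\ge0}\Big|e^{-c\gamma_T}-\sum_\nu w_\nu e^{-c\,\nu\cdot\gamma}\Big|+\frac{1+\|w\|_1}{\sqrt K}.$$

Let $\hat w$ be the minimizer of $Q_{\hat\gamma}$ with smallest Euclidean norm, and set

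$$\hat\tau_{PH}:=\bar Y-1+\sum_\nu\hat w_\nu\bar U_\nu.$$

We call $\gamma$ *generic* if $\gamma_T\notin\mathcal E$ and, for some $A<\infty$,

$$|j\cdot\gamma|\ge A^{-1}\|j\|_1^{-A}\quad\text{for all non-zero }j\in\mathbb Z^p.\tag{3.1}$$

By the Borel–Cantelli lemma and the countability of $\mathcal E$, Lebesgue-almost every $(\gamma_2,\dots,\gamma_T)$ is generic.

**Theorem 5.** *Suppose Assumptions 1–3 and (PH) hold, and $m/\ln K\to\infty$.*

*(i) If $p\ge2$ and $\gamma$ is generic, the worst-case risk of $\hat\tau_{PH}$ is at most $\exp\{-(\kappa-o(1))\ell\}$. If in addition $\ln m=o(\ell)$, then*

$$\mathcal R=\exp\big\{-(\kappa+o(1))(\ln K)^{1-1/p}\big\}.$$

*(ii) If $\gamma_T\in\mathcal E$, the worst-case risk of the same estimator is $O(K^{-1/2})$.*

Thus increasing the group size from $(\ln K)^2$ to $(\ln K)^{100}$ leaves even the constant in the exponent unchanged.

For polynomially large groups a simpler estimator suffices. For treated groups, let $F_k$ count first-period exits in the whole group, and define

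$$\tilde\tau_{PH}:=\bar Y-1+\frac1K\sum_{k\le K}g_m(F_k,\hat\gamma_T).$$

**Theorem 6.** *Suppose Assumptions 1–3 and (PH) hold, and $m/\ln K\to\infty$.*

*(i) The worst-case risk of $\tilde\tau_{PH}$ is $O(n^{-1/2}+m^{-\gamma_T})$. It is $O(n^{-1/2})$ if the treated effects $c_k$ are bounded by a constant.*

*(ii) Let $\gamma_T\notin\mathcal E$ and $m=n^{\alpha+o(1)}$ with $0<\alpha<1$. With unrestricted effects, $\mathcal R=O(n^{-1/2})$ if $\alpha>1/(2\gamma_T)$, and $\mathcal R=n^{-\alpha\gamma_T+o(1)}$ if $\alpha<1/(2\gamma_T)$.*

**Remark 2: Practical Scope.** Theorem 5 describes an asymptotic limit on uniform guarantees. It does not imply large errors in moderate samples. For example, with $\kappa=3$ and $p=2$, the leading term $e^{-\kappa\ell}$ exceeds $K^{-1/2}$ only when $\ln K>36$. Theorem 6(i) shows that a fixed bound on hazards removes the obstacle once $m/\ln K\to\infty$, whereas Proposition 1 shows that moment bounds do not.

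## Appendix A: Additional Results

### A.1 Reduction to Two Priors

The following is a standard form of Le Cam's method.

**Lemma 1.** *Let $\mu_\pm$ be two priors for the parameters of a treated group, under both of which $S_{k,T}\le b$. Let $P_\pm$ be the implied laws of that group's pre-treatment data. Suppose that the prior means of $S_{k,T}$ differ by $\Delta\ge8b/\sqrt K$, and that $\mathrm{TV}(P_+^{\otimes K},P_-^{\otimes K})\le1/2$. Then $\mathcal R\ge\Delta/32$.*

*The conclusion also holds under any further restriction that $K$ independent draws from either prior satisfy with probability at least $15/16$.*

*Proof.* Fix the control parameters, draw the treated parameters independently from $\mu_\pm$, and set $Y_{i,t}=1$ for treated individuals at all $t>p$. Then $\tau=\theta$, and only the treated pre-treatment data distinguish the priors. By Chebyshev's inequality, $\tau$ differs from its prior mean by $\Delta/4$ or more with probability at most $4b^2/(K\Delta^2)\le1/16$.

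Given an estimator with worst-case risk $R$, select the prior whose mean is closer to the estimate. Each error probability of this test is at most $4R/\Delta+1/16+1/16$. The total variation bound forces one of them to be at least $1/4$. ∎

### A.2 Interpolation by Exponentials

For a finite multiset $Z\subset(0,\infty)$ and $z,x>0$, define

$$B(z):=\prod_{x\in Z}\frac{x-z}{x+z},\qquad H(z,x):=\ln\frac{z+x}{|z-x|}.$$

Then $-\ln|B(z)|=\sum_{x\in Z}H(z,x)\ge0$ for $z>0$. As a function of complex $z$, $B$ has modulus one on the imaginary axis. The next lemma is classical in Müntz theory.

**Lemma 2.** *(a) Suppose the points of $Z$ are distinct and $0<\lambda\notin Z$. Let $w_x=2\lambda B(\lambda)/\{(\lambda^2-x^2)B'(x)\}$. Then*

$$\sup_{c\ge0}\Big|e^{-c\lambda}-\sum_{x\in Z}w_xe^{-cx}\Big|\le|B(\lambda)|.$$

*(b) For any $Z$, the function $h(z):=zB(z)/(1+z)^2$ is the Laplace transform of a real function $\phi$ on $[0,\infty)$ with $\|\phi\|_1\le C(1+\sum_{x\in Z}1/x)$, where $C$ is absolute.*

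*Proof.* (a) Consider $2\lambda e^{-cz}/\{(z^2-\lambda^2)B(z)\}$. Its residues in the right half-plane sum to $(e^{-c\lambda}-\sum_x w_xe^{-cx})/B(\lambda)$. It is $O(|z|^{-2})$ at infinity in that half-plane, and its modulus at $z=iy$ is $2\lambda/(y^2+\lambda^2)$, which integrates to $2\pi$. The residue theorem gives the bound.

(b) The function $h$ is real and rational, vanishes at infinity, and has only negative poles. Partial fractions therefore give $\phi$. Since $|B'(iy)|\le\sum_x 2/x$, both $|h(iy)|$ and $|h'(iy)|$ are at most $C(1+\sum_x1/x)(1+y^2)^{-1/2}$. By Plancherel's theorem, the $L^2$ norms of $\phi(c)$ and $c\phi(c)$ are at most $C(1+\sum_x1/x)$. The Cauchy–Schwarz inequality with weight $1+c^2$ completes the proof. ∎

### A.3 The Choice of Nodes

Adding nodes reduces the error in Lemma 2(a), but crowded nodes make the weights large. We will use every available node up to a level $X$ and a thinned set beyond it. For $p\ge2$, the limiting density of the nodes, after rescaling by $X$, is

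$$\rho(x):=\frac pW\int_0^{\min\{x,1\}}\frac{s^{p-1}}{\sqrt{x^2-s^2}}\,ds.$$

Let $u:=\pi^2/(2W)$ and $v:=\pi p/\{(p-1)W\}$. Direct substitution shows that, for any $d>0$,

$$d\,uaX^p=\tfrac12\ln K\quad\Longrightarrow\quad vaX^{p-1}=d^{-(1-1/p)}\kappa_0\ell.\tag{A.1}$$

**Lemma 3.** *(a) $\rho(x)\le px^{p-1}$, with equality for $x\le1$.*

*(b) $V(z):=\int_0^\infty H(z,x)\rho(x)\,dx\le u$ for $z>0$, with equality for $z\ge1$.*

*(c) $\int_0^\infty2\rho(x)x^{-1}dx=v$.*

*Proof.* Part (a) follows by substituting $s=xs'$. For $|z|<1$, expand the logarithm below in powers of $z$ and use $\int_1^\infty x^{-2j-1}(x^2-1)^{-1/2}dx=\frac\pi2\binom{2j}j4^{-j}$. This gives

$$\int_1^\infty\ln\Big(\frac{x+z}{x-z}\Big)\frac{dx}{\sqrt{x^2-1}}=\pi\arcsin z.$$

Both sides extend analytically to the upper half-plane. Take real parts and let $z$ descend vertically to a point of $[1,\infty)$. The right side tends to $\pi^2/2$, and monotone convergence applies on the left. After rescaling,

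$$\int_s^\infty\frac{H(z,x)}{\sqrt{x^2-s^2}}\,dx=\pi\arcsin\min\{z/s,1\},\qquad z,s>0.$$

By Tonelli's theorem, $V(z)=(\pi p/W)\int_0^1s^{p-1}\arcsin\min\{z/s,1\}\,ds$, which proves (b). Part (c) follows in the same way from $\int_s^\infty2x^{-1}(x^2-s^2)^{-1/2}dx=\pi/s$. ∎

Write $V_M$ and $v_M$ for the integrals in (b) and (c) restricted to $x\le M$.

Attaching a unit cube to each lattice point shows that $\#\{\nu:\nu\cdot\gamma\le x\}$ lies between $ax^p$ and $a(x+\sum_{s\le p}\gamma_s)^p$. Hence

$$\#(\mathcal E\cap(0,x])=ax^p+O(1+x^{p-1}).\tag{A.2}$$

The next two lemmas hold for any multiset $\mathcal E\subset(0,\infty)$ that satisfies (A.2) with $p\ge2$, and any fixed $\lambda>0$ outside $\mathcal E$.

**Lemma 4.** *Fix $M>1$. There are multisets $Z=Z_X$, with $\mathcal E\cap(0,X]\subset Z\subset\mathcal E\cap(0,MX]$, such that the following hold as $X\to\infty$.*

*(a) $-\ln|B(\lambda)|=(\lambda v_M+o(1))\,aX^{p-1}$.*

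*(b) $-\ln|B(Xz)|\ge(V_M(z)-o(1))\,aX^p$, uniformly in $0<z\le M$.*

*(c) If the points of $\mathcal E\cap(0,MX]$ are distinct and separated by at least $X^{-C}$, then $-\ln|B'(x)|\le(u+o(1))\,aX^p$, uniformly in $x\in Z$.*

*Proof.* Divide $(X,MX]$ into $\lceil\sqrt X\rceil$ equal intervals. By (A.2), each interval $I$ contains $aX^p\int_{I/X}px^{p-1}dx+O(X^{p-1})$ points of $\mathcal E$. By Lemma 3(a), we can retain $aX^p\int_{I/X}\rho+O(X^{p-1})$ of them. Retain also all points in $(0,X]$. The errors total $O(X^{p-1/2})$, so

$$\omega_X:=\frac1{aX^p}\sum_{x\in Z}\delta_{x/X}$$

converges weakly to $\rho(x)\,dx$ on $[0,M]$.

(a) Since $\lambda\notin\mathcal E$, we have $H(\lambda,x)=2\lambda/x+O(x^{-3})$ on $\mathcal E$. By (A.2), the remainders sum to $o(X^{p-1})$. Also, $\sum_{x\le\epsilon X}1/x=O(1+(\epsilon X)^{p-1})$. Apply weak convergence on $[\epsilon,M]$, and then let $\epsilon\downarrow0$.

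(b) Define $H_\epsilon(z,x):=\ln\{(z+x+\epsilon)/(|z-x|+\epsilon)\}$. This function is continuous on $[0,M]^2$, and

$$0\le H_\epsilon\le H\le H_\epsilon+\ln(1+\epsilon/|z-x|).$$

By weak convergence and uniform continuity, $\int H_\epsilon(z,\cdot)\,d\omega_X\to\int_0^MH_\epsilon(z,x)\rho(x)\,dx$ uniformly in $z$. Since $\rho$ is bounded on $[0,M]$, this limit lies between $V_M(z)-CJ_\epsilon$ and $V_M(z)$, where $J_\epsilon:=\int_0^M\ln(1+\epsilon/s)\,ds$. As $J_\epsilon\to0$ when $\epsilon\downarrow0$, part (b) follows.

(c) For $x\in Z$,

$$-\ln|B'(x)|=\ln(2x)+\sum_{x'\ne x}H(x,x')\le(u+o(1))aX^p+\sum_{x'\ne x}\ln\Big(1+\frac{\epsilon X}{|x-x'|}\Big),$$

by the convergence just established and Lemma 3(b). Every unit interval in $(0,MX]$ contains $O(X^{p-1})$ points, by (A.2). The separation condition therefore implies that points within distance one of $x$ contribute $O(X^{p-1}\ln X)$ to the last sum. The other points contribute at most

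$$CX^{p-1}\sum_{1\le j\le MX}\ln(1+\epsilon X/j)\le CX^pJ_\epsilon.$$

Now let $\epsilon\downarrow0$. ∎

**Lemma 5.** *Fix $\epsilon>0$. For large $K$ there is a signed measure $\sigma_0$ on $[0,\infty)$, of total variation at most one, whose Laplace transform $f$ vanishes at $0$ and at $\min\mathcal E$ and satisfies*

$$\sup_{x\in\mathcal E}|f(x)|=o(K^{-1/2}),\qquad|f(\lambda)|\ge\exp\{-(\lambda\kappa_0+\epsilon)\ell\}.$$

*Proof.* Fix $\delta\in(0,1/4)$. By Lemma 3(b), we can choose $M>1/\delta$ such that $V_M\ge(1-\delta)u$ on $[1,1/\delta]$. Indeed, the omitted tail is at most $\int_M^\infty H(1/\delta,x)\rho(x)\,dx$ throughout that interval.

Define $X$ by $(1-2\delta)uaX^p=\frac12\ln K$, and set $y=\delta\ln K/(2X)$. With $Z$ from Lemma 4 and $h$ from Lemma 2(b), let

$$f(z):=X^{-p}e^{-yz}h(z).$$

Since $\sum_{x\in Z}1/x=O(X^{p-1})$, for large $K$ this is the transform of a measure with total variation at most one. Clearly $f(0)=0$. For $x\in\mathcal E$ there are three cases:

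- If $x\le X$, then $B(x)=0$.
- If $X<x\le X/\delta$, then $|B(x)|\le K^{-1/2}$ by Lemma 4(b).
- If $x>X/\delta$, then $e^{-yx}\le K^{-1/2}$.

Thus $|f|\le X^{-p}K^{-1/2}$ on $\mathcal E$. Finally, $y\le\delta uaX^{p-1}$, so Lemma 4(a) gives

$$-\ln|f(\lambda)|\le\lambda(v+\delta u+o(1))\,aX^{p-1}.$$

Apply (A.1), with $\delta$ sufficiently small. ∎

### A.4 Estimating the Baseline

We repeatedly use the following consequence of the mean value theorem:

$$|e^{-cx}-e^{-cx'}|\le|x-x'|/\min\{x,x'\},\qquad c\ge0,\quad x,x'>0.\tag{A.3}$$

**Lemma 6.** *(a) Let $F_k\sim\mathrm{Bin}(m,1-S_k)$ be independent, for $k$ in a set of size at most $K$. Uniformly in $\lambda\in[1,\bar\gamma]$,*

$$|Eg_m(F_k,\lambda)-S_k^\lambda|\le Cm^{-\lambda}(1-S_k)^m.$$

*Moreover,*

$$E\sup_{\lambda\in[1,\bar\gamma]}\Big|\frac1K\sum_k\big(g_m(F_k,\lambda)-Eg_m(F_k,\lambda)\big)\Big|^2\le\frac C{Km}.$$

*(b) Under Assumptions 1–3 and (PH), if $m/\ln K\to\infty$, then $E\|\hat\gamma-\gamma\|_\infty^2=O(1/n)$, uniformly in the group effects.*

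*Proof.* (a) The Chu–Vandermonde identity gives

$$g_m(F,\lambda)=\sum_{j=0}^m(-1)^j\binom\lambda j\frac{\binom Fj}{\binom mj}.$$

The last ratio is a U-statistic with mean $(1-S_k)^j$ and variance at most $j/m$, as in (1.1). For $j\ge1$ and $\lambda\in[1,\bar\gamma]$,

$$\Big|\binom\lambda j\Big|=\prod_{i=1}^j\Big|1-\frac{\lambda+1}i\Big|\le Cj^{-1-\lambda}.$$

The bias is, up to sign, the tail $j>m$ of the binomial series for $S_k^\lambda$, which gives the first bound. By Minkowski's inequality, the supremum has $L^2$ norm at most $C\sum_{j\ge1}j^{-2}\sqrt{j/(Km)}$, which gives the second.

(b) By Hoeffding's inequality, outside an event of probability at most $2Ke^{-m_1\eta^2/8}=O(1/n)$, every screening share is within $\eta/4$ of its mean. The exceptional event contributes $O(1/n)$ because $\hat\gamma$ is bounded. On its complement, $\mathcal C$ contains all the groups described in Assumption 3, and $S_{k,1}\ge\eta/4$ throughout $\mathcal C$.

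Condition on such a set $\mathcal C$, which is independent of the second parts. Let

$$\Psi_t(\lambda):=\frac1K\sum_{k\in\mathcal C}\big(S_{k,1}^\lambda-S_{k,1}^{\gamma_t}\big).$$

Then $\Psi_t(\gamma_t)=0$, and $-\Psi_t'\ge\eta^{\bar\gamma+2}$ on $[1,\bar\gamma]$. By the definition of $\hat\gamma_t$,

$$\eta^{\bar\gamma+2}|\hat\gamma_t-\gamma_t|\le|\Psi_t(\hat\gamma_t)|\le2\sup_\lambda|\hat\Psi_t(\lambda)-\Psi_t(\lambda)|.$$

Since $E\hat S_{k,t}=S_{k,1}^{\gamma_t}$, part (a) bounds the $L^2$ norm of the right side by $C\{n^{-1/2}+(1-\eta/4)^{m_2}\}=O(n^{-1/2})$. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** Under (CD), the probability of any pre-treatment history of a group is a polynomial in $e^{-c}$ of degree at most $mp$. The functions $1,e^{-c},\dots,e^{-mpc},e^{-Tc}$ are linearly independent on any interval of positive length. There is therefore a finitely supported signed measure on that interval which annihilates all of them except the last. Its positive and negative parts have equal mass. After normalization they are priors with $P_+=P_-$ and a fixed $\Delta>0$. Apply Lemma 1. ∎

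**Proof of Theorem 2.** (i) Take $\sigma_0$ and $f$ from Lemma 5 with $\lambda=\gamma_T$, and write $\varepsilon_K:=\sup_{\mathcal E}|f|$. Let $\sigma$ be $\sigma_0$ translated to the right by $c_0:=1+\ln m$, so that

$$\int e^{-cx}\,d\sigma(c)=e^{-c_0x}f(x).$$

Since $f(0)=0$, the parts $\sigma^\pm$ have a common mass of at most $1/2$. Complete each to a probability measure $\mu_\pm$ by adding an atom at $c_0$. Then $\mu_+-\mu_-=\sigma$, and $\mu_-$ puts mass at least $1/2$ on $c_0$.

An individual's pre-treatment history is summarized by the last time $s\in\{0,\dots,p\}$ at which the spell is ongoing. This has probability

$$q_s(c)=e^{-c\gamma_s}-e^{-c\gamma_{s+1}}\quad(s<p),\qquad q_p(c)=e^{-c\gamma_p}.$$

Let $\bar q_s$ be $q_s(c_0)$ with the subtraction replaced by addition. A product $\prod_{i=1}^m q_{s_i}(c)$ expands into terms $\pm e^{-cx}$ with $x\in\mathcal E\cup\{0\}$. Integrating term by term gives, for $\mathbf s=(s_1,\dots,s_m)$,

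$$|P_+(\mathbf s)-P_-(\mathbf s)|\le\varepsilon_K\prod_i\bar q_{s_i},\qquad P_-(\mathbf s)\ge\frac12\prod_iq_{s_i}(c_0).$$

Consequently,

$$\chi^2(P_+\|P_-)\le2\varepsilon_K^2\Big(\sum_{s=0}^p\frac{\bar q_s^{\,2}}{q_s(c_0)}\Big)^m.\tag{B.1}$$

The term with $s=0$ is $(1+e^{-c_0})^2/(1-e^{-c_0})\le1+6e^{-c_0}$. Each other term is at most $Ce^{-c_0}$, because $c_0\ge1$, $\gamma_s\ge1$, and $\gamma$ is strictly increasing. As $e^{-c_0}\le1/m$, (B.1) is at most $C\varepsilon_K^2=o(1/K)$, uniformly in $m$. The $K$-fold products therefore have $\chi^2$ divergence, and hence total variation distance, tending to zero.

Apply Lemma 1 with $b=e^{-c_0\gamma_T}=(em)^{-\gamma_T}$ and $\Delta=b|f(\gamma_T)|$. The condition $|f(\gamma_T)|\ge8/\sqrt K$ holds for large $K$. Since $\epsilon$ in Lemma 5 is arbitrary, (i) follows.

(ii) Now $\mathcal E\subset q^{-1}\mathbb N$ for some integer $q$. Let $X=\ln K$, let $Z$ consist of the distinct points of $\mathcal E\cap(0,X]$, and set $f(z)=X^{-1}e^{-z}h(z)$. We have $\sum_{x\in Z}1/x=O(\ln X)$. By Lemma 2(b), $f$ is the transform of a measure of total variation at most one for large $K$. Moreover, $f(0)=0$ and $|f|\le1/K$ on $\mathcal E$. Since $H(\gamma_T,x)\le C/x$ on $\mathcal E$, we also have $|f(\gamma_T)|\ge X^{-C}$. The argument for (i) now applies unchanged. ∎

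**Proof of Proposition 1.** The multiset $\beta+(\mathcal E\cup\{0\})$ satisfies (A.2). Apply Lemma 5 to it with $\lambda=\gamma_T+\beta$. Translate $\sigma_0$ by $c_0=1+\ln m$ and multiply the result by $e^{-\beta c}$ to obtain $\sigma$. Then

$$\int e^{-cx}\,d\sigma(c)=e^{-c_0(x+\beta)}f(x+\beta),$$

which vanishes at $x=0$.

Form $\mu_\pm$ from $\sigma^\pm$ by adding mass $e^{-\beta c_0}/2$ at $c_0$ and placing the remaining mass at $1/\beta$. The derivation of (B.1) goes through with an additional factor $e^{-\beta c_0}\le1$. Also, $\int e^{\beta c}d\mu_\pm\le\frac12+\frac12+e<4$. By Markov's inequality, the moment restriction fails with probability at most $0.04$. Apply Lemma 1 with $b=1$ and $\Delta=(em)^{-\lambda}|f(\lambda)|\ge K^{-o(1)}$. ∎

**Proof of Theorem 3.** The minimax risk is non-increasing in $m$, so we may assume $m\ge D:=\lceil\ln K\rceil$. Write $S_{k,t}=\xi_ks_t(c_k)$, and set $N=(p+1)m$ and $b=D/(2e^3N)\le1$.

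Markov's polynomial inequality states that $|P'(0)|\le2D^2b^{-1}\sup_{[0,b]}|P|$ for every polynomial $P$ of degree at most $D$. Hence the uniform distance on $[0,b]$ from $\xi$ to the span of $\xi^2,\dots,\xi^D$ is at least $b/(2D^2)$. By the Hahn–Banach theorem, there is a signed measure $\sigma_1$ of total variation one that annihilates these powers and has $\int\xi\,d\sigma_1\ge b/(2D^2)$. Deleting any atom at zero and renormalizing, we may take it to be carried by $(0,b]$.

By linear independence, there is also a fixed signed measure $\sigma_2$ on $[1,2]$, of total variation one, that annihilates $s_0=1,s_1,\dots,s_p$ but not $s_T$. Put $\sigma=\sigma_1\otimes\sigma_2$. It has total mass zero, so $\mu_\pm:=2\sigma^\pm$ are probability measures.

A group's pre-treatment data consist of $N$ independent survival indicators, observed at times $t_1,\dots,t_N\le p$. The probability that the set of survivors is exactly $A$ equals

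$$\sum_{A'\supset A}(-1)^{|A'\setminus A|}\,\xi^{|A'|}\prod_{j\in A'}s_{t_j}(c).$$

The measure $\sigma_2$ annihilates the terms with $|A'|\le1$, and $\sigma_1$ annihilates those with $2\le|A'|\le D$. Summing over $A$,

$$\|P_+-P_-\|_1\le2\sum_{i>D}\binom Ni(2b)^i\le2\sum_{i>D}\Big(\frac{2eNb}i\Big)^i\le2\sum_{i>D}e^{-2i}\le K^{-2}.$$

The $K$-fold products are thus within $1/K$ in total variation. Finally, $\Delta\ge b/(CD^2)$, which exceeds $8b/\sqrt K$ for large $K$. Lemma 1 gives $\mathcal R\ge1/(CmD)$. ∎

**Proof of Theorem 4.** By (1.1), $EU_{k,\nu}=S_{k,T}\,e^{\gamma_T-\nu\cdot\gamma}$, and the last factor is the same for all groups. Write $(A_1,A_2,A_3)=(\bar U_\nu,\bar S^c,\bar U_\nu^c)$, with means $(a_1,a_2,a_3)$. Then $\theta=a_1a_2/a_3$, and Assumption 3 gives $a_3\ge\eta^{r+1}$. We claim that

$$\big|\min\{1,A_1A_2/A_3\}-\theta\big|\le\frac2{a_3}\sum_{j=1}^3|A_j-a_j|.$$

If $A_3<a_3/2$, the right side exceeds one. Otherwise the claim follows from the identity $A_1A_2-\theta A_3=(A_1A_2-a_1a_2)-\theta(A_3-a_3)$, because all these quantities $A_j,a_j,\theta$ lie in $[0,1]$. To conclude, note that $E|A_j-a_j|\le\sqrt{r/n}$ and $E|\bar Y-E\bar Y|\le n^{-1/2}$. ∎

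**Proof of Theorem 5.** The weights $\hat w$ depend only on the controls. By (1.1), each $\bar U_\nu$ has variance at most $1/K$, as does $\bar Y$. Therefore

$$E\big[\,|\hat\tau_{PH}-\tau|\ \big|\ \hat\gamma\,\big]\le Q_\gamma(\hat w).$$

Let $\zeta:=\sqrt K\|\hat\gamma-\gamma\|_\infty$. Since $\gamma_t,\hat\gamma_t\ge1$ for $t\ge1$, (A.3) implies that, for every $w$,

$$|Q_{\hat\gamma}(w)-Q_\gamma(w)|\le\|\hat\gamma-\gamma\|_\infty(1+\|w\|_1)\le\zeta\min\{Q_{\hat\gamma}(w),Q_\gamma(w)\}.$$

It follows that $Q_\gamma(\hat w)\le(1+\zeta)^2\min_wQ_\gamma(w)$. By Lemma 6(b), the worst-case risk is at most $C\min_wQ_\gamma(w)$.

If $\gamma_T=\nu\cdot\gamma$ for some $\nu$, placing unit weight on $\nu$ gives $Q_\gamma=2/\sqrt K$. This is feasible for large $K$, which proves (ii).

For (i), fix $M>1$ and $\delta>0$, and define $X$ by $(1+\delta)uaX^p=\frac12\ln K$. Take $Z$ from Lemma 4 with $\lambda=\gamma_T$. Each point of $\mathcal E\cap(0,MX]$ has the form $\nu\cdot\gamma$ with $|\nu|\le MX$. Hence (3.1) supplies the separation required in Lemma 4(c). Also, $MX\le m$ for large $K$, so the weights in Lemma 2(a) are feasible. There are $O(\ln K)$ of them, and each satisfies

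$$|w_x|\le C/|B'(x)|\le K^{1/(2+2\delta)+o(1)}.$$

By Lemmas 2(a) and 4(a),

$$\min_wQ_\gamma(w)\le\exp\{-(\gamma_Tv_M+o(1))\,aX^{p-1}\}+K^{-\delta/(2+2\delta)+o(1)}.$$

The second term is negligible relative to the first. Apply (A.1), and then let $M\to\infty$ and $\delta\downarrow0$. This proves the upper bound. When $\ln m=o(\ell)$, Theorem 2(i) matches it. ∎

**Proof of Theorem 6.** Condition on the controls and apply Lemma 6(a) to the treated groups with $\lambda=\hat\gamma_T$. Together with (A.3), this bounds the conditional risk by

$$Cn^{-1/2}+Cm^{-\hat\gamma_T}\max_{k\le K}(1-S_{k,1})^m+|\hat\gamma_T-\gamma_T|.$$

By (A.3) again, $m^{-\hat\gamma_T}\le m^{-\gamma_T}+|\hat\gamma_T-\gamma_T|$. Lemma 6(b) now gives the first claim in (i). If the $c_k$ are bounded, the maximum is at most $e^{-m/C}=O(n^{-1/2})$, which gives the second. Part (ii) combines (i) with Theorem 2(i) when $p\ge2$, and with Theorem 2(ii) when $p=1$. ∎
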